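# Exact Gordon–Haus Variances for the Solitons of a White Gaussian Signal in the Low Noise Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amplifier noise shifts the frequencies of solitons, and this Gordon–Haus effect has been identified as the cause of the peak in the spectral efficiency of a fiber with Gaussian input. The Gordon–Haus formula, however, describes an isolated soliton, whereas the solitons of a Gaussian signal overlap. We find the formula that replaces it, for a circular complex white Gaussian signal of infinite duration and to first order in one injection of white noise. Per unit noise intensity, solitons with Zakharov–Shabat eigenvalue $\xi+i\eta$ have mean variance $\eta^2/(3\kappa)-\kappa/6$ in $\xi$ and $\eta^2/(3\kappa)+\kappa/6$ in $\eta$, where $\kappa(\eta)$ is the inverse localization length. Averaged over amplitudes, the first is $(5\pi^2+6)/9\approx6.15$ times the isolated-soliton value. The total variance fluctuates from soliton to soliton, has finite moments precisely below order two, and as $\eta\to0$ follows the inverse gamma law of Ginibre eigenvector overlaps. These results rest on a structure theorem: in the sense of Palm measures, removing a soliton from white noise leaves white noise, independent of the removed scattering data.

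## I. Introduction

The limits of optical fiber communications are set by the interplay of dispersion, non-linearity and amplifier noise. In normalized units, a single polarization obeys the nonlinear Schrödinger equation

$$i\partial_xu+\partial_t^2u+2|u|^2u=n(x,t).\tag{1}$$

Without the noise $n$, the complex eigenvalues $\lambda=\xi+i\eta$ of the associated Zakharov–Shabat (ZS) operator are conserved. Each describes a soliton, with frequency and velocity set by $\xi$ and amplitude set by $\eta$. For an isolated soliton, added white noise changes $\xi$ and $\eta$ with variances $\eta/6$ and $\eta/2$ per unit noise intensity. The first of these drives the Gordon–Haus timing jitter [2].

Kazakopoulos and Moustakas [1] expressed the low-noise spectral efficiency of (1) through the covariance matrix of the scattering data. For white Gaussian input they traced its decline at high power to the Gordon–Haus term, which is built from the eigenvalue block of that matrix and which they evaluated numerically. This raises the question answered here: *what is the Gordon–Haus formula for the solitons hidden in a Gaussian signal?*

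### A. Summary of Prior Work

First-order eigenvalue perturbations are known in terms of squared eigenfunctions. For a given pulse with several solitons, their covariance is usually evaluated numerically [3,4]. For white input, the stationary law of the Riccati variable, the Lyapunov exponent and, through a Thouless formula, the density of states were found in [5], where the effect of noise was not treated. Occupation numbers of the $1/\sinh^2$ form that we shall meet also appear in the thermodynamic Bethe ansatz [6].

Eigenvalue sensitivity is well understood for mean-field non-Hermitian matrices. For the Ginibre ensemble its mean was computed in [7] and its inverse gamma law in [8,9], with universality proved in [10]. We know of no corresponding result for the ZS operator, whose eigenfunctions are localized.

Our tools have precedents. Eigenfunctions of self-adjoint random operators are described by gluing a forward and a backward diffusion in [11,12]; see [13] for localization of the self-adjoint Dirac operator with white noise. A projective Kac–Rice formula is applied to resonances of disordered chains in [14]. Lemma 2 is an analogue of the Brownian Burke theorem [15], and such theorems are linked to integrable systems in [16]. Independent soliton components are known for the box-ball system [17].

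### B. Contributions

We consider white Gaussian input on the whole time axis. We first determine the exact law of the signal as seen from one of its solitons: it is white noise to which a soliton has been added by a Darboux transformation (Theorem 1). This gives an exact form to the approximate independence of scattering data assumed in [1], and proves that every eigenfunction decays at the rate predicted in [5].

We then obtain in closed form the mean of the $2\times2$ diagonal blocks of the first-order eigenvalue covariance matrix of [1] (Theorem 2). We also find which moments of these blocks are finite, and their limit law near the real axis (Theorem 3).

### C. Paper Outline

Section II introduces the model and the Darboux transformation. Section III describes the solitons of the Gaussian input, Section IV treats their covariance, and Section V concludes. Appendices A, B and C complete the proofs.

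## II. Model Description and Darboux Transformation

### A. Signal Model

By *white noise* we mean $u=W'$, where $W$ is a two-sided circular complex Brownian motion with $\mathbb E|W(t)|^2=D|t|$ and $D>0$. For $\lambda=\xi+i\eta$ in the upper half-plane $\mathbb C_+$, the ZS equation of [1] reads

$$\Psi'=\big(-i\lambda\sigma_3+iQ(u)\big)\Psi,\qquad Q(u)=\begin{pmatrix}0&\bar u\\u&0\end{pmatrix},\tag{2}$$

where $\sigma_j$ are the Pauli matrices.

We need to solve (2) for all $\lambda$ at once. Call $u=W'$ a *signal* if $W$ is continuous and the fundamental solutions at $\lambda=0$, computed for its dyadic piecewise linear interpolations, converge locally uniformly to some $g(t)\in SU(2)$. By the Wong–Zakai theorem [18], white noise is almost surely a signal, and $g$ is the Stratonovich solution. We define solutions of (2) by the ordinary equation $(g^{-1}\Psi)'=g^{-1}(-i\lambda\sigma_3)\Psi$.

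For any piecewise continuous $h$, Gronwall's inequality shows that $u+h$ is also a signal, whose solutions are obtained by adding $iQ(h)$ to $-i\lambda\sigma_3$ in this equation. The pathwise identities below are therefore ordinary calculus for $g^{-1}\Psi$.

We write $[\Psi,\Phi]=\psi_1\phi_2-\psi_2\phi_1$ for the Wronskian. It is constant for two solutions of (2), so a solution that is square integrable on a half-line is unique up to a factor. For a nonzero solution put

$$\omega=\Psi/|\Psi|,\qquad s=|\omega_1|^2-|\omega_2|^2,\qquad q=2\omega_1\omega_2,\qquad h=2i\eta\,\bar\omega_1\omega_2 .$$

Since $iQ(h)\omega=\eta(\sigma_3-s)\omega$, equation (2) is equivalent to

$$(\log|\Psi|)'=\eta s,\qquad \omega'=\big(-i\xi\sigma_3+iQ(u+h)\big)\omega.\tag{3}$$

A *direction* is a unit vector modulo phase, and $d\omega$ is the uniform probability measure on directions. Under it, $s$ is uniform on $[-1,1]$. If $[A,B]=1$ and directions are parametrized as $A+cB$, then

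$$d\omega=\frac{d^2c}{\pi|A+cB|^4}.\tag{4}$$

The reflection

$$u(t)\mapsto-\bar u(-t),\qquad \Psi(t)\mapsto\sigma_1\Psi(-t)\tag{5}$$

preserves (2) and the law of white noise. It reverses the sign of $s$, preserves $q$, and acts on $h$ as it does on $u$.

Finally, $S=(\operatorname{Re}q,\operatorname{Im}q,s)$ is a unit vector. For a non-anticipating solution driven by white noise, Itô's formula gives the drifts $-2(D+\eta s)q$ for $q$ and $-2Ds+2\eta(1-s^2)$ for $s$, and the brackets $d\langle S_i,S_j\rangle=2D(\delta_{ij}-S_iS_j)dt$. Thus $S$ is an elliptic diffusion on the sphere, with generator

$$D\Delta+\eta Y,\qquad Ys=2(1-s^2),\quad Yq=-2sq.\tag{6}$$

The vector field $Y$ is $2\nabla s$, so the invariant density is proportional to $e^{2\eta s/D}$.

### B. Impact of Noise on the Eigenvalues

A *soliton* of $u$ is a point $\lambda_n\in\mathbb C_+$ at which (2) has a nonzero solution $\Psi_n\in L^2(\mathbb R)$. Its *center* $t_n$ is the median of $|\Psi_n|^2dt$. Dropping the index, its first-order variation is [1]

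$$\delta\lambda=\frac1\gamma\int\big(\psi_2^2\,\overline{\delta u}-\psi_1^2\,\delta u\big)dt,\qquad \gamma=2\int\psi_1\psi_2\,dt.\tag{7}$$

We take (7) as the definition of the low noise limit. Averaging $|\delta\lambda|^2$ and $(\delta\lambda)^2$ over an independent white noise $\delta u$ of unit intensity gives

$$\mathcal M_1=\frac{\int(|\psi_1|^4+|\psi_2|^4)\,dt}{|\gamma|^2},\qquad \mathcal M_2=-\frac{2\int\psi_1^2\psi_2^2\,dt}{\gamma^2}.\tag{8}$$

These are the diagonal entries of $\mathcal M_{\lambda1}$ and $\mathcal M_{\lambda2}$ in Appendix A of [1]. The covariance matrix of $(\delta\xi,\delta\eta)$ is

$$\Sigma=\frac12\begin{pmatrix}\mathcal M_1+\operatorname{Re}\mathcal M_2&\operatorname{Im}\mathcal M_2\\ \operatorname{Im}\mathcal M_2&\mathcal M_1-\operatorname{Re}\mathcal M_2\end{pmatrix}.\tag{9}$$

### C. Adding and Removing a Soliton

With $\Psi^\perp=(\bar\psi_2,-\bar\psi_1)^T$, the Darboux transformation [19] is

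$$(u,\Psi)\longmapsto\big(u+2h,\ \Psi^\perp/|\Psi|^2\big).\tag{10}$$

The vector $\omega^\perp$ solves the same $\mathfrak{su}(2)$ equation (3) as $\omega$, and has the opposite values of $s$ and $h$. Hence the new pair solves (2) at the same $\lambda$, and (10) is an involution up to the sign of $\Psi$.

**Lemma 1.** *Suppose that a signal $v$ has solutions $\Phi_L,\Phi_R$ at $\lambda$ with $[\Phi_L,\Phi_R]=1$ and, for some $\kappa>0$,*

$$t^{-1}\log|\Phi_L(t)|\to\kappa,\qquad t^{-1}\log|\Phi_R(t)|\to-\kappa\qquad(t\to\pm\infty).\tag{11}$$

*For $c\ne0$ let $\Phi=\Phi_L+c\Phi_R$, and let $(\mathcal A_{\lambda,c}v,\Psi)$ be the Darboux transform of $(v,\Phi)$. Then $|\Psi(t)|=e^{-\kappa|t|+o(|t|)}$ and $\gamma=-1/(2\eta c)$.*

*Proof.* The first claim follows from $|\Psi|=1/|\Phi|$. For the second, (2) gives

$$\frac{d}{dt}\frac{\Phi^\dagger\Phi_L}{|\Phi|^2}=2\eta\,\frac{\Phi^\dagger(\sigma_3-s)\Phi_L}{|\Phi|^2}=-4\eta\,\frac{\bar\phi_1\bar\phi_2}{|\Phi|^4}\,[\Phi,\Phi_L]=-4\eta c\,\psi_1\psi_2,$$

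where $s$ is that of $\Phi$. The differentiated quantity tends to $0$ at $-\infty$ and to $1$ at $+\infty$. ∎

Thus $\mathcal A_{\lambda,c}$ adds a soliton with eigenvalue $\lambda$ and norming constant $c$. Applying (10) to its eigenfunction removes it and returns $v$.

## III. The Solitons of the Gaussian Input

From now on we set

$$\nu=\frac{2\eta}{D},\qquad \kappa(\eta)=\frac D2(\nu\coth\nu-1),\qquad f_\pm(\omega)=\frac{\nu}{\sinh\nu}\,e^{\pm\nu s}.\tag{12}$$

The exponent $\kappa$ and the probability density $f_+$ are those of [5].

### A. Invariance of White Noise

**Lemma 2.** *Fix $\lambda\in\mathbb C_+$. White noise almost surely has solutions $\Phi_L,\Phi_R$ as in Lemma 1, with $\kappa=\kappa(\eta)$. Their directions $\omega_L,\omega_R$ at time $0$ depend only on the left and right halves of the signal, respectively, and have densities $f_+$ and $f_-$. On $t<0$, the Darboux transform by $\Phi_L$ is white noise independent of $\omega_L$. The same holds on $t>0$ for $\Phi_R$ and $\omega_R$.*

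*Proof.* On an interval $[a,b]$, take white noise $Z'$ and an independent uniform unit vector $\omega(a)$, and solve $\omega'=(-i\xi\sigma_3+iQ(Z'))\omega$. The propagator is unitary, so $\omega(b)$ is also uniform and independent of $Z'$. Put $u=Z'-h$ and $v=Z'+h$. By (3), $\omega$ is a normalized solution for $u$, and $v$ is the Darboux transform.

Consider the Girsanov densities

$$\mathcal E_\pm=\exp\Big(\pm\frac2D\operatorname{Re}\int_a^b\bar h\,d_\pm Z-\frac1D\int_a^b|h|^2dt\Big),$$

where $d_+$ and $d_-$ denote forward and backward Itô integrals. Since $h$ is bounded, Girsanov's theorem applies in both time directions:

- With weight $f_+(\omega(a))\mathcal E_+$, the signal $u$ is white noise independent of $\omega(a)$, which has density $f_+$.
- With weight $f_+(\omega(b))\mathcal E_-$, the signal $v$ is white noise independent of $\omega(b)$, which has density $f_+$.

The two Itô integrals add up to twice the Stratonovich integral, and $ds=(2/\eta)\operatorname{Re}(\bar h\circ dZ)$. Hence $\mathcal E_+/\mathcal E_-=e^{\nu(s(b)-s(a))}$, and the two weights coincide.

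In particular, $f_+$ is invariant for the direction of a solution driven by white noise. Take the stationary version of $(u,\omega)$ on $\mathbb R$. By (3), (6) and the ergodic theorem, the corresponding solution has exponent $\eta\int sf_+\,d\omega=\kappa$ as $t\to\pm\infty$. It is therefore the unique solution square integrable at $-\infty$, and its direction at $0$ is determined by the left half of $u$. The claim about its Darboux transform follows on taking $b=0$ and $a\to-\infty$.

Reflection (5) gives the statements for $\Phi_R$. The two directions are independent and have densities, so they differ almost surely, and the Wronskian can be normalized to one. ∎

Let $\mathbb E_{\lambda,\omega}$ denote expectation when the two halves of $u$ are independent and conditioned on $\omega_L=\omega$ and $\omega_R=\omega$, respectively. Because (10) is an involution, Lemma 2 identifies this law: *$u$ is the Darboux transform of a two-sided white noise $v$ by the solution with $\Phi(0)=\omega^\perp$.*

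### B. The Signal Seen from a Soliton

The point $\lambda$ is an eigenvalue precisely when $\omega_L=\omega_R$. Appendix A proves the following formula for counting such coincidences.

**Lemma 3.** *For white noise $u$ and Borel $F\ge0$,*

$$\mathbb E\sum_nF(\lambda_n,u)=\frac1\pi\int_{\mathbb C_+}d^2\lambda\int d\omega\,f_+(\omega)f_-(\omega)\;\mathbb E_{\lambda,\omega}\Big[\frac{|\gamma|^2}{|\Psi(0)|^4}F(\lambda,u)\Big],\tag{13}$$

*where $\Psi$ is the eigenfunction at $\lambda$.*

**Theorem 1.** *Let $u$ and $v$ be white noises of intensity $D$ on $\mathbb R$, and let $\vartheta(\eta)=(\pi D\sinh\nu)^{-2}$. For every Borel $F\ge0$,*

$$\mathbb E\sum_nF(\lambda_n,u)=\int_{\mathbb C_+}\vartheta(\eta)\,d^2\lambda\;\mathbb E\int_{\mathbb C}\frac{d^2c}{|c|^2}\,F(\lambda,\mathcal A_{\lambda,c}v).\tag{14}$$

*In particular, almost surely every soliton of $u$ has $\gamma_n\neq0$ and $|\Psi_n(t)|=e^{-\kappa(\eta_n)|t|+o(|t|)}$.*

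Any measurable normalization of $\Phi_L,\Phi_R$ with unit Wronskian may be used here, since changing it only multiplies $c$ by a constant.

*Proof.* The product $f_+f_-=\nu^2/\sinh^2\nu$ does not depend on $\omega$. The right side of (13) is thus an average over white noise $v$ and an independent uniform direction of $\Phi(0)$. Parametrize that direction by $\Phi=\Phi_L+c\Phi_R$. By (4) and Lemma 1,

$$\frac{|\gamma|^2}{|\Psi(0)|^4}\,d\omega=\frac{1}{4\pi\eta^2}\,\frac{d^2c}{|c|^2}.\tag{15}$$

This gives (14). For the last claim, take for $F$ the indicator that it fails, and apply Lemma 1. ∎

Let $v_n$ be the signal left after removing the $n$th soliton, and $c_n$ its norming constant. Equation (14) says that the triples $(\lambda_n,c_n,v_n)$ have a product intensity measure. If we count all solitons with $(\lambda_n,c_n)$ in a prescribed set of finite measure, the remaining signal is exactly white noise, whatever the set. The theorem can then be applied to $v_n$, so the data of any finite number of successively removed solitons also have a product intensity.

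### C. The Typical Soliton

For fixed $\lambda$, let $\mu_\lambda=\mathbb P(dv)\,d^2c/|c|^2$, and let $t_c$ be the center of the added soliton. Define the density $\rho$ and the average $\langle\cdot\rangle_\lambda$ by

$$\rho\,\langle F\rangle_\lambda=\vartheta(\eta)\int_{\{0\le t_c<1\}}F\,d\mu_\lambda,\qquad\langle1\rangle_\lambda=1.\tag{16}$$

By Theorem 1, $\rho$ is the mean number of solitons per unit time and unit area of $\mathbb C_+$, and $\langle\cdot\rangle_\lambda$ is the average over those with eigenvalue $\lambda$.

As a measure on pairs consisting of $v$ and the line spanned by $\Phi$, $\mu_\lambda$ is invariant under time shifts, because a shift only changes the normalization of $\Phi_L,\Phi_R$. Let $f(t)$ be a function of this pair that shifts along with it. If $f\ge0$, or if $f(0)$ is integrable, then

$$\int f(0)\,d\mu_\lambda=\int_{\{0\le t_c<1\}}\Big(\int_{\mathbb R}f\,dt\Big)d\mu_\lambda.\tag{17}$$

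To see this, replace $f(0)$ by $\int_0^1f\,dt$, split according to the integer part of $t_c$, and shift each piece.

Apply (17) to $f=H'$, where $H=|\Phi_L|^2/(|\Phi_L|^2+|c\Phi_R|^2)$ runs from $0$ to $1$. With $\ell=\log(|\Phi_L|/|\Phi_R|)$, the function $H$ is a logistic function of $\ell-\log|c|$, so

$$\int H'(0)\,\frac{d^2c}{|c|^2}=2\pi\ell'(0).$$

The integrand has constant sign, $|\ell'|\le2\eta$, and $\mathbb E\ell'(0)=2\kappa$. Hence $\mu_\lambda\{0\le t_c<1\}=4\pi\kappa$, and

$$\rho(\eta)=4\pi\kappa\vartheta=\frac{2}{\pi D}\,\frac{\nu\coth\nu-1}{\sinh^2\nu}.\tag{18}$$

This agrees with [5], and shows that the solitons are almost surely countable.

Put $w(t)=|\Psi(t)|^4/|\gamma|^2$. Let $\mathbb E^*$ be the expectation over white noise $v$ and an independent uniform unit vector $\phi=\Phi(0)$. By (15), this is integration against $w(0)\,d\mu_\lambda/(4\pi\eta^2)$. Combining (16)–(18) gives our working formula,

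$$\Big\langle\int f\,dt\Big\rangle_\lambda=\frac{\eta^2}{\kappa}\;\mathbb E^*\frac{f(0)}{w(0)}.\tag{19}$$

## IV. Covariance Matrix of the Eigenvalues

### A. The Mean Covariance

**Theorem 2.** *For white input on $\mathbb R$ and every $\lambda\in\mathbb C_+$, the first-order covariances (8) satisfy $\langle\mathcal M_1\rangle_\lambda=2\eta^2/(3\kappa)$ and $\langle\mathcal M_2\rangle_\lambda=-\kappa/3$. Equivalently,*

$$\boxed{\ \langle\Sigma_{\xi\xi}\rangle_\lambda=\frac{\eta^2}{3\kappa}-\frac\kappa6,\qquad\langle\Sigma_{\eta\eta}\rangle_\lambda=\frac{\eta^2}{3\kappa}+\frac\kappa6,\qquad\langle\Sigma_{\xi\eta}\rangle_\lambda=0.\ }\tag{20}$$

*Proof.* We have $\mathcal M_1=\frac12\int(1+s^2)w\,dt$. Under $\mathbb E^*$, $s(0)$ is uniform on $[-1,1]$, so (19) gives the first mean.

The integrand of $\mathcal M_2$ is dominated by $w$, so (19) applies to it too. Multiplying $\Phi$ by a constant divides $\Psi$ by that constant. Lemma 1 therefore takes the homogeneous form

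$$\gamma=-\frac1{2\eta\,c(\phi)},\qquad c(\phi)=\frac{[\omega_L,\phi]\,[\phi,\omega_R]}{[\omega_L,\omega_R]}.\tag{21}$$

Since $\psi_1\psi_2=-\bar\phi_1\bar\phi_2$ at time $0$, equation (19) yields

$$\langle\mathcal M_2\rangle_\lambda=-\frac{2\eta^2}{\kappa}\,\bar A,\qquad A=\mathbb E^*\Big[(\phi_1\phi_2)^2\,\frac{\overline{c(\phi)}}{c(\phi)}\Big].\tag{22}$$

Appendix B shows that $A=\kappa^2/(6\eta^2)$. ∎

### B. Fluctuations

For an isolated soliton, $\Sigma$ is determined by $\lambda$. In a Gaussian signal it is random and heavy-tailed.

**Theorem 3.** *For white input on $\mathbb R$ with fixed $D$, the following hold.*

*(a) For every $\lambda\in\mathbb C_+$ and $p>0$, the moment $\langle\mathcal M_1^{\,p}\rangle_\lambda$ is finite if and only if $p<2$.*

*(b) As $\eta\to0$, the law of $\Sigma$ under $\langle\cdot\rangle_\lambda$ converges weakly to that of $D/(2\Gamma_2)$ times the identity, where $\Gamma_2$ has density $ze^{-z}$ on $(0,\infty)$.*

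The proof is in Appendix C. The limit $1/\Gamma_2$ of $\mathcal M_1/D$ is the law of the rescaled diagonal overlap in the complex Ginibre ensemble [8,9].

### C. A Bound for the Noise Entropy

The noise entropy in [1] is a log-determinant, and its eigenvalue part can now be bounded explicitly. Let $K\subset\mathbb C_+$ be compact. Let $\mathbf C_T$ be the joint covariance matrix of all $(\delta\xi_n,\delta\eta_n)$ with $\lambda_n\in K$ and $0\le t_n<T$. Fischer's inequality gives $\det\mathbf C_T\le\prod_n\det\Sigma_n$. Stationarity, the concavity of $\log\det$ and (20) then give

$$\frac1T\,\mathbb E\log\det\mathbf C_T\le\int_K\rho(\eta)\,\log\frac{4\eta^4-\kappa^4}{36\kappa^2}\;d^2\lambda.\tag{23}$$

### D. Analysis of Results

For $\eta\gg D$ we have $\kappa/\eta\to1$, and (20) is asymptotic to the classical values $\eta/6$ and $\eta/2$. Since $\kappa<\eta$, both variances always exceed these values, by the following factors.

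| $\eta/D$ | 0.25 | 0.5 | 1 | 2 |
|---|---|---|---|---|
| Frequency | 12.0 | 6.08 | 3.18 | 1.91 |
| Amplitude | 4.12 | 2.23 | 1.42 | 1.14 |

As $\eta\to0$, the classical variances vanish, but $\kappa\sim2\eta^2/(3D)$ and both variances in (20) tend to $D/2$. The mean noise of a weak soliton is thus set by the intensity of the surrounding signal.

We can also average over amplitudes, with the probability density $2\pi\rho=\kappa''$. The integrals needed are

$$\int_0^\infty\frac{\nu^2\,d\nu}{\sinh^2\nu}=\frac{\pi^2}6,\qquad\int_0^\infty\frac{(\nu\coth\nu-1)^2}{\sinh^2\nu}\,d\nu=\frac{\pi^2-6}{18}.$$

Both reduce, on integrating by parts, to $\int_0^\infty\nu(\coth\nu-1)\,d\nu=\pi^2/12$. The means of $\eta$, $\eta^2/\kappa$ and $\kappa$ are then $D/2$, $\pi^2D/6$ and $(\pi^2-6)D/18$.

The mean frequency variance is therefore $(5\pi^2+6)D/108$. The isolated-soliton formula, applied to the same eigenvalues, gives $D/12$. The ratio is $(5\pi^2+6)/9\approx6.15$, or $7.9$ dB, for every $D$.

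## V. Discussion and Outlook

The solitons of a white Gaussian signal overlap strongly, yet each can be removed without changing the law of the signal, in the sense of (14). This reduces their mean noise covariance to an integral over three independent directions. The result depends on the surrounding solitons only through the localization length.

We have treated one injection of noise, to first order, at infinite duration and bandwidth. The formal argument in [1] that propagation preserves white noise suggests that (20) applies at every amplifier, but we neither prove nor use that invariance. An analytic value for the spectral efficiency would also require the correlations between different solitons and the remaining blocks of the covariance matrix. The iterated form of Theorem 1 provides a starting point for these.

## Appendix A: Proof of Lemma 3

We use the area formula [20, 3.2.5]: if $M$ is a Lipschitz map from a measurable subset of $\mathbb R^2$ to $\mathbb R^2$ and $G\ge0$ is measurable, then

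$$\int G\,|\det dM|\,d^2z=\int\sum_{z:\,M(z)=m}G(z)\,d^2m.$$

Sums over sets not yet known to be countable mean suprema of finite sums.

Fix a bounded dyadic interval $I\subset(-\infty,0)$ and write $u=u_0+m\mathbf 1_I$, where $m=|I|^{-1}\int_Iu$. The variable $m$ has a Gaussian density $P(m)$ and is independent of $u_0$. Normalize solutions by $|\Psi(0)|=1$, and define the real-linear map

$$B(\delta m)=\overline{\delta m}\int_I\psi_2^2-\delta m\int_I\psi_1^2,\qquad J_I=|\det B|=\Big|\,\big|\textstyle\int_I\psi_1^2\big|^2-\big|\int_I\psi_2^2\big|^2\Big|.$$

For solutions $\Psi$ at $(\lambda,m)$ and $\tilde\Psi$ at $(\lambda+\delta\lambda,m+\delta m)$, equation (2) gives the exact identity

$$-i[\Psi,\tilde\Psi]'=\delta\lambda\,(\psi_1\tilde\psi_2+\psi_2\tilde\psi_1)-\mathbf 1_I\big(\overline{\delta m}\,\psi_2\tilde\psi_2-\delta m\,\psi_1\tilde\psi_1\big).\tag{A1}$$

*Step 1: reduction.* Every eigenfunction has $J_I\ne0$ for some $I$. Otherwise, shrinking $I$ gives $|\psi_1|=|\psi_2|$ on $t<0$, and $|\Psi|$ is constant there by (3). Enumerate the intervals and partition according to the first one that works. We may then assume that $F$ vanishes where $J_I=0$, for one fixed $I$.

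*Step 2: the area formula in $\lambda$.* Fix $u_0$. Let $\mathcal Z$ be the set of $(\lambda,m)$ for which $\lambda$ is an eigenvalue. Let $\mathcal Z_N$ be the subset on which $|\lambda|$, $|m|$, $1/\eta$ and $\|\Psi\|_2$ are at most $N$. By Fatou's lemma and the uniqueness of eigenfunctions, $\mathcal Z_N$ is compact. For the same reasons, along a convergent sequence in $\mathcal Z_N$ the eigenfunctions converge, after a choice of phases, locally uniformly and weakly in $L^2$.

Integrate (A1) over $\mathbb R$ for two points of $\mathcal Z_N$. The left side contributes zero, and the coefficient of $\delta\lambda$ is at most $N^2$ in modulus. Near a point with $J_I\ne0$, the map acting on $\delta m$ is uniformly invertible. Hence $|\delta m|\le C|\delta\lambda|$ there, and $\mathcal Z_N$ is locally a Lipschitz graph $m(\lambda)$ over a measurable set.

The same identity gives $\gamma\,\delta\lambda=B(\delta m)+o(|\delta\lambda|)$, so the Jacobian of $m(\lambda)$ is $|\gamma|^2/J_I$ almost everywhere. Countably many disjoint such graphs cover $\mathcal Z\cap\{J_I\ne0\}$. Applying the area formula to each and averaging over $u_0$, we obtain

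$$\mathbb E\sum_nF(\lambda_n,u)=\int d^2\lambda\;\mathbb E\sum_{m:\,(\lambda,m)\in\mathcal Z}\frac{P(m)\,|\gamma|^2F}{J_I}.\tag{A2}$$

*Step 3: the area formula in $m$.* Fix $\lambda$. Almost surely, the left-decaying solution exists for every $m$, its direction $\omega_L(m)$ is smooth in $m$, and $\omega_R$ does not depend on $m$. Integrating (A1) over $(-\infty,0]$ with $\delta\lambda=0$ and using (4) shows that $\omega_L(m)$ has Jacobian $J_I/\pi$ with respect to $d\omega$.

The area formula and the uniqueness of conditional laws now give, for almost every $\omega$,

$$\mathbb E\sum_{m:\,\omega_L(m)=\omega}\frac{\pi P(m)\,G}{J_I}=f_+(\omega)\,\mathbb E[G\mid\omega_L=\omega].\tag{A3}$$

This holds simultaneously for all Borel functions $G\ge0$ of the left half of the signal that vanish where $J_I=0$.

The sum on the right of (A2) is over the solutions of $\omega_L(m)=\omega_R$. The right half of the signal is independent of the left, and $\omega_R$ has density $f_-$, so it almost surely avoids the exceptional null set. We may therefore condition on the right half and apply (A3) with $\omega=\omega_R$ and $G=|\gamma|^2F$. Averaging over the right half gives (13). ∎

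## Appendix B: Evaluation of Eq. (22)

Let $a_j=\omega_L^\dagger\sigma_j\omega_L$ and $b_j=\omega_R^\dagger\sigma_j\omega_R$ be the Bloch vectors, and put $\mathbf n=(0,0,1)$ and $y=|a-b|/2$. By Lemma 2, $a$ and $b$ are independent, with means $\pm(\kappa/\eta)\mathbf n$. Their joint density is proportional to $e^{\nu\,\mathbf n\cdot(a-b)}$.

Rotate by an element of $SU(2)$ so that

$$\omega_L\propto(1,\tau)^T,\qquad\omega_R\propto(\tau,1)^T,\qquad y=\frac{1-\tau^2}{1+\tau^2},\quad0<\tau<1.$$

Then $a,b=(\sqrt{1-y^2},0,\pm y)$. The function $c$ and the law of $\phi$ are invariant under this rotation. Given $y$, the axis $\mathbf n$ becomes a random unit vector with density proportional to $e^{2\nu yn_3}$, so its azimuth is uniform.

The quantity $2\phi_1\phi_2=[\sigma_3\phi,\phi]$ becomes $\mathbf n\cdot V$, where $V_j=[\sigma_j\phi,\phi]$ satisfies $V_1^2+V_2^2+V_3^2=0$. The azimuthal average of $(\mathbf n\cdot V)^2$ is therefore $P_2(n_3)V_3^2$, where $P_2(n)=(3n^2-1)/2$. Consequently

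$$A=\mathbb E\big[P_2(n_3)\,j(y)\big],\qquad j(y)=\int d\omega\,|\phi_1\phi_2|^2\,\frac{\bar\zeta}{\zeta},\qquad\zeta=\Big(1-\frac\tau z\Big)(1-\tau z).$$

Here the integral is over the direction of $\phi$, $z=\phi_2/\phi_1$, and we used $c=\phi_1\phi_2\,\zeta/(1-\tau^2)$.

By the symmetry $z\mapsto1/z$, it suffices to treat $|z|^2=R<1$, for which $s=(1-R)/(1+R)>0$. The average of $\bar\zeta/\zeta$ over this circle is the sum of the enclosed residues of

$$\frac{(1-\tau z/R)(z-\tau R)}{z(z-\tau)(1-\tau z)}.$$

The residue at $0$ is $R$. The residue at $\tau$, which is enclosed when $s<y$, is $(1-\tau^2/R)(1-R)/(1-\tau^2)$. Multiplied by $|\phi_1\phi_2|^2=R/(1+R)^2$, these become $(1-s)^2/4$ and $s(y-s)/(2y)$. Thus

$$j(y)=\int_0^1\frac{(1-s)^2}{4}\,ds+\int_0^y\frac{s(y-s)}{2y}\,ds=\frac{1+y^2}{12}.$$

On the other hand, the azimuthal average of $a\cdot b-3(\mathbf n\cdot a)(\mathbf n\cdot b)$ is

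$$1-2y^2-\tfrac32(1-y^2)(1-n_3^2)+3y^2n_3^2=(1+y^2)P_2(n_3).$$

Returning to the original frame and using the independence of $a$ and $b$,

$$12A=\mathbb E[a\cdot b-3a_3b_3]=2\kappa^2/\eta^2.\qquad∎$$

## Appendix C: Proof of Theorem 3

We work under $\mathbb E^*$. Let $r=\log|\Phi|$, and let $S=(\operatorname{Re}q,\operatorname{Im}q,s)$ be computed from $\Phi$. Then $r(0)=0$, $r'=\eta s$ and $w=w(0)e^{-4r}$. Given $\phi$, the two time directions are independent. Both are described by (6), the negative one after the reflection (5).

### 1. Moments

By Theorem 2 we need only consider $p=1+\alpha$ with $\alpha>0$. We have $\frac12\int w\le\mathcal M_1\le\int w$, and (19) gives

$$\Big\langle\Big(\int w\Big)^{1+\alpha}\Big\rangle_\lambda=\frac{\eta^2}\kappa\,\mathbb E^*\Big(\int w\Big)^\alpha.$$

Since $|(\log w)'|\le4\eta$,

$$\frac{w(0)}{2\eta}\le\int w\,dt\le e^{4\eta}\sum_{j\in\mathbb Z}w(j).\tag{C1}$$

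In the notation of Appendix B, (21) gives $w(0)=4\eta^2y^{-2}\,|[\omega_L,\phi][\phi,\omega_R]|^2$. The last factor is at most $1$, and its average over $\phi$ is $\frac14(1+a\cdot b/3)\ge\frac16$. The variable $y^2$ has a density on $[0,1]$ bounded above and away from zero. Hence $\mathbb E^*w(0)^\alpha$ is finite precisely when $\alpha<1$. With (C1), this proves divergence for $p\ge2$.

Now let $\alpha<1$. Hölder's inequality and shift invariance give $\int w(0)w(t)^\alpha d\mu_\lambda\le\int w(0)^{1+\alpha}d\mu_\lambda$. Thus $\mathbb E^*w(t)^\alpha$ is bounded in $t$ for every $\alpha<1$.

The Poisson equation $(D\Delta+\eta Y)\chi=\kappa-\eta s$ has a smooth solution on the sphere, because its right side has zero invariant mean. For $t\geq0$, the process $r(t)-\kappa t+\chi(S(t))$ is then a martingale with bracket at most $Ct$. Its exponential moment bound and the Cauchy–Schwarz inequality show that $\mathbb E^*w(t)^\alpha$ decays exponentially in $|t|$ for small $\alpha>0$. Hölder interpolation extends the decay to every $\alpha\in(0,1)$. By (C1),

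$$\mathbb E^*\Big(\int w\Big)^\alpha\le C\sum_j\mathbb E^*w(j)^\alpha<\infty.$$

### 2. Limit Law

Rescaling time, we take $D=1$. We have

$$\bar\gamma=-\int qe^{-2r}dt,\qquad\mathcal M_1=\frac{\int(1+s^2)e^{-4r}dt}{2|\gamma|^2},\qquad\mathcal M_2=-\frac{\int\bar q^{\,2}e^{-4r}dt}{2\gamma^2}.\tag{C2}$$

We find the joint limit of these integrals by the perturbed test function method.

Fix $k\in\mathbb C$ and a smooth function $\varphi\ge0$ on the sphere, with uniform mean $\varphi_0$, such that $\beta=|k|^2+6\varphi_0>0$. Put $l=\operatorname{Re}(\bar kq)$ and

$$E_t=\exp\int_0^t\big(i\eta\,l\,e^{-2r}-\eta^2\varphi\,e^{-4r}\big)dt'.$$

The Feynman–Kac generator of $(S,r)$ with this weight is

$$\mathcal L=\Delta+\eta\mathcal B-\eta^2\varphi e^{-4r},\qquad\mathcal B=Y+s\partial_r+il\,e^{-2r}.$$

Let $F_0(r)=zK_1(z)$, where $z=\frac12\sqrt\beta\,e^{-2r}$ and $K_1$ is the modified Bessel function. It satisfies $F_0''+4F_0'=\beta e^{-4r}F_0$ and $F_0(+\infty)=1$.

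The function $F_1=\frac12\mathcal BF_0$ is linear in $S$, so $\Delta F_1=-\mathcal BF_0$. The spherical mean of $\mathcal BF_1$ is

$$\tfrac16\big(F_0''+4F_0'-|k|^2e^{-4r}F_0\big)=\varphi_0e^{-4r}F_0 .$$

Hence $\Delta F_2=\varphi e^{-4r}F_0-\mathcal BF_1$ has a solution with zero spherical mean.

Both $F_1$ and $F_2$ are finite sums of smooth functions of $S$ times functions of $r$. The latter, with their derivatives, are $O(e^{-2r})$ at $+\infty$ and decay faster than any exponential at $-\infty$. Therefore $F=F_0+\eta F_1+\eta^2F_2$ is bounded, and for $\eta\le1$,

$$|\mathcal LF|\le C\eta^3/\cosh r.\tag{C3}$$

To integrate this error, take a bounded $G$ with $G'=1/\cosh r$, so that $|G''|,|G'''|\le G'$. Set

$$\tilde G=G+\tfrac\eta2sG'+\tfrac{\eta^2}{6}\big(s^2-\tfrac13\big)\big(\tfrac12G''-G'\big).$$

For small $\eta$,

$$(\Delta+\eta Y+\eta s\partial_r)\tilde G=\eta^2\big(\tfrac23G'+\tfrac16G''+O(\eta)G'\big)\ge\tfrac13\eta^2G'.$$

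Since $\tilde G$ is bounded, Itô's formula gives $\eta^2\,\mathbb E^*[\int_0^\infty dt/\cosh r\mid\phi]\le C$.

Now apply Itô's formula to $E_tF(S(t),r(t))$. We have $|E_t|\le1$, and $r(t)/t\to\kappa>0$ almost surely. Hence (C3) gives $\mathbb E^*[E_\infty\mid\phi]=F_0(0)+O(\eta)$, uniformly in $\phi$. The negative half-line contributes the same factor, since reflection preserves $q$ and $\varphi_0$. Thus

$$\mathbb E^*\exp\Big(-i\operatorname{Re}(k\eta\gamma)-\eta^2\!\int_{\mathbb R}\varphi\,e^{-4r}dt\Big)\longrightarrow\Lambda(|k|^2+6\varphi_0),\qquad\Lambda(\beta)=\frac\beta4K_1\Big(\frac{\sqrt\beta}2\Big)^2.\tag{C4}$$

Taking $k=0$ and $\varphi$ constant shows that $\eta^2\int e^{-4r}dt$ converges in law to some $X$. We have $0<X<\infty$ almost surely, because $\Lambda(0+)=1$ and $\Lambda(\infty)=0$. The limit in (C4) equals $\mathbb E\,e^{-(|k|^2/6+\varphi_0)X}$. By the continuity theorem, jointly for finitely many $\varphi$,

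$$\Big(\eta\gamma,\ \eta^2\!\int\varphi\,e^{-4r}dt\Big)\Longrightarrow\Big(\sqrt{2X/3}\;\mathcal N,\ \varphi_0X\Big),$$

where $\mathcal N$ is a standard circular Gaussian independent of $X$. By linearity this extends to complex $\varphi$.

The means of $1+s^2$ and $q^2$ are $4/3$ and $0$. With the exponential variable $\Gamma_1=|\mathcal N|^2$, equation (C2) therefore gives, under $\mathbb E^*$,

$$\Big(\mathcal M_1,\ \mathcal M_2,\ \int w\Big)\Longrightarrow\Big(\frac1{\Gamma_1},\ 0,\ \frac{3}{2\Gamma_1}\Big).$$

Finally, by (19), the law of $\Sigma$ under $\langle\cdot\rangle_\lambda$ is its law under $\mathbb E^*$ weighted by $\eta^2/(\kappa\int w)$. These weights have mean one. Since $\eta^2/\kappa\to3/2$, they converge in law, jointly with $\Sigma$, to $\Gamma_1$, which also has mean one. They are therefore uniformly integrable. Weighting the exponential law by $\Gamma_1$ gives the density $ze^{-z}$, and (9) completes the proof. ∎
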